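# Counterfactuals in Matching Function Equilibria: Sharp Bounds, Computation and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactuals in matching models are usually computed after one matching function has been selected. We characterize the predictions of *all* monotone, constant-returns, own-type matching functions that reproduce an observed marriage table. When pair preferences are unrestricted, every finite degree of transferability in the exponentially transferable utility family generates this same set, up to closure. If no female type grows faster than any male type, sharp bounds on linear outcomes are linear programs. For general population changes of moderate size, there is a threshold. The sharp bounds on total marriages are two linear programs when observed marriage rates are at most one half. The upper bound is NP-hard to compute when rates may exceed one half by any fixed amount. With three education groups, the sign of the effect of the Social Security Student Benefit Program on total U.S. marriages is not identified.

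## 1 Introduction

Wars, migration and education policy change the numbers of men and women of each type. To predict who will then marry whom, economists fit an aggregate matching function to a marriage table and solve it again at the new population.

Chen, Choo, Galichon and Weber (2021, CCGW hereafter) place many such models in one framework and offer two routes to a counterfactual. The first estimates several members of the exponentially transferable utility (ETU) family and selects a degree of transferability by an information criterion. The second, their *parameter-free approach*, works with ratios of new to old quantities. It needs no estimation, but it requires a Cobb-Douglas function with known exponents. Both routes commit to a functional form, and the choice matters. In their application, the selected model predicts 17,151 fewer marriages between high school educated partners. The models at the two ends of the family predict 14,573 and 13,895 fewer, so they do not bracket it.

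We ask what the parameter-free approach delivers when the matching function is left unspecified as well. We consider all matching functions that are monotone, have constant returns, and depend only on the singles of the two types concerned. This class contains every model that CCGW estimate. We make four contributions.

Our first contribution is to describe the identified set. It consists of the feasible tables in which each kind of marriage grows at a rate between the growth rates of the two corresponding kinds of singles. With unrestricted pair preferences, each fixed finite degree of transferability already generates a dense subset. Knowing that degree therefore narrows no bound.

Our second contribution concerns *one-sided* policies, under which no female type grows faster than any male type, or the reverse. The closure of the identified set is then an explicit polytope. For moderate policies, a notion defined in section 2.3, a greedy algorithm gives sharp bounds on the number of singles of every type. We also show that the response of singles to a given one-sided policy in any ETU model is reproduced exactly by a heteroskedastic transferable utility model.

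Our third and main contribution concerns total marriages under general moderate policies. The identified set is then a union of possibly exponentially many polytopes. If observed marriage rates are at most one half, the sharp bounds are nevertheless the values of two small linear programs. The constant cannot be raised unless P = NP: for every $\varepsilon>0$, the upper bound is NP-hard to compute when rates are at most $1/2+\varepsilon$. This holds even if the policy affects only two types.

Our final contribution is an application to the tables of CCGW, aggregated to three education groups. The two classical one-sex projections agree that their policy adds between 4,600 and 4,900 marriages. The sharp interval runs from a loss of about 6,700 to a gain of about 16,100.

Our paper relates to the literature on matching with logit heterogeneity, which began with Choo and Siow (2006). Galichon, Kominers and Weber (2019, GKW hereafter) extend it to imperfectly transferable utility. Decker, Lieb, McCann and Stephens (2013) and Graham (2013) obtain comparative statics for the Choo-Siow model, and GKW do so for given bargaining frontiers. We optimize over all frontiers consistent with the data, for finite changes in population. The use of ratios comes from Dekle, Eaton and Kortum (2007) and CCGW. One-sex projections and the minimum rule are old devices in demography (see Pollard 1997).

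The closest work on partial identification maintains transferable utility and relaxes the distribution of tastes. Gualdani and Sinha (2023) bound the surplus. Christensen and Connault (2023) bound counterfactuals over neighborhoods of a taste distribution. Chiappori, Nguyen and Salanié (2026) review the transferable case and study its robustness to nonseparability. We keep logit tastes and relax the transfer technology. To our knowledge, sharp counterfactual bounds for this class, and the threshold at one half, are new.

Several tools come from elsewhere. Our greedy algorithm is of the kind introduced by Klimov (1974) and studied by Bertsimas and Niño-Mora (1996). Its interpretation follows the vacancy chains of Blum, Roth and Rothblum (1997). Angeris, Vučković and Boyd (2021) observe that related design problems become convex once a sign pattern is known. Rohn and Kreinovich (1995) prove that bounding the solutions of general interval linear systems is NP-hard. Our systems are much more restricted, and require their own reduction.

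**Organization of the paper.** Section 2 characterizes the identified set. Section 3 treats one-sided policies, and section 4 establishes the threshold. Section 5 contains the application and section 6 concludes. The proofs are collected in the Appendix.

## 2 Counterfactuals without a Choice of Matching Function

Let $\mathcal X$ and $\mathcal Y$ be finite, disjoint sets of male and female types, and let $\mathcal Z=\mathcal X\cup\mathcal Y$. We observe $s_z>0$ singles of type $z$ and $\mu_{xy}\ge 0$ marriages between types $x$ and $y$. Let $\mathcal E\neq\emptyset$ be the set of pairs $e=xy$ with $\mu_e>0$. Other pairs are treated as impossible. We also write $\mu_{yx}=\mu_{xy}$, and $\mu_{zz'}=0$ for types of the same sex. Populations and marriage rates are

$$n_z=s_z+\sum_{e\ni z}\mu_e,\qquad \rho_z=1-\frac{s_z}{n_z},\qquad \bar\rho=\max_z\rho_z .$$

A *policy* is a new population $n'\in\mathbb R_{++}^{\mathcal Z}$, with growth factors $g_z=n'_z/n_z$.

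### 2.1 Definition

A *model* is a family $(M_e)_{e\in\mathcal E}$ satisfying the following assumption.

**Assumption 1.** *Each $M_e:\mathbb R_{++}^2\to\mathbb R_{++}$*

*(i) is continuous and weakly increasing;*

*(ii) is homogeneous of degree one;*

*(iii) tends to zero when either argument tends to zero.*

These are the matching functions of logit models with imperfectly transferable utility (GKW; CCGW, theorem 3). We do not require differentiability. An *equilibrium* at $n'$ is a positive solution of

$$\mu'_{xy}=M_{xy}(s'_x,s'_y),\qquad s'_z+\sum_{e\ni z}\mu'_e=n'_z. \tag{1}$$

It exists and is unique (GKW). A model *fits* the table if $M_{xy}(s_x,s_y)=\mu_{xy}$ for all $xy\in\mathcal E$. We record an equilibrium by the vector $r$ of ratios $r_z=s'_z/s_z$ and $r_e=\mu'_e/\mu_e$.

**Definition 1.** *The identified set $\mathcal I$ is the set of ratio vectors of the equilibria at $n'$ of all models that fit the table.*

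CCGW also allow a policy to multiply $M_e$ by a known factor $t_e>0$. This case is covered by replacing $\mu_e$ with $t_e\mu_e$ and recomputing $n$, $\rho$ and $g$.

### 2.2 Examples

**a) Cobb-Douglas models.** Here $M_e(a,b)=A_e\,a^{k_e}b^{1-k_e}$ with $0<k_e<1$. The transferable utility (TU) model of Choo and Siow (2006) has $k_e=1/2$. The heteroskedastic TU model of Chiappori, Salanié and Weiss (2017) has $k_{xy}=\sigma_x/(\sigma_x+\sigma_y)$, where $\sigma_z>0$ is the scale of the taste shocks of type $z$.

**b) Non transferable utility (NTU) models.** Here $M_e(a,b)=\min\{a\exp\alpha_e,\ b\exp\gamma_e\}$.

**c) ETU models.** For a degree of transferability $\kappa\in(0,\infty)$,

$$M_e(a,b)=\Big[\tfrac12(a\exp\alpha_e)^{-1/\kappa}+\tfrac12(b\exp\gamma_e)^{-1/\kappa}\Big]^{-\kappa}.$$

For fixed $(\alpha,\gamma)$, the limits $\kappa\to0$ and $\kappa\to\infty$ are the NTU and Choo-Siow models.

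### 2.3 Characterization

Let $\mathcal R$ be the set of real vectors $r$ such that

$$s_zr_z+\sum_{e\ni z}\mu_er_e=n'_z\qquad(z\in\mathcal Z), \tag{2}$$

$$\min\{r_x,r_y\}\le r_{xy}\le\max\{r_x,r_y\}\qquad(xy\in\mathcal E). \tag{3}$$

Let $\mathcal I^\circ$ be the set of positive $r\in\mathcal R$ for which both inequalities in (3) are strict whenever $r_x\ne r_y$.

**Theorem 1.** *For every table and every policy:*

*(i) $\mathcal I=\{r\in\mathcal R:r>0\}$. This set is nonempty, and each of its points is generated by an NTU model that fits the table.*

*(ii) For each fixed $\kappa\in(0,\infty)$, the ETU models that fit the table, with $(\alpha,\gamma)$ unrestricted, generate exactly $\mathcal I^\circ$. So do the Cobb-Douglas models. The set $\mathcal I^\circ$ is dense in $\mathcal I$.*

*(iii) $\mathcal I$ is a single point if and only if $g_x=g_y$ for all $xy\in\mathcal E$.*

*(iv) $\mathcal I=\mathcal R$ if either*

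$$\frac{\max_z g_z}{\min_z g_z}<\frac{1-\bar\rho}{\bar\rho},\qquad\text{or}\qquad\sum_z|n'_z-g_0n_z|<g_0\min_zs_z\ \text{ for some }g_0>0. \tag{4}$$

*Proof.* See Appendix A.2.

We call a policy *moderate* if $\mathcal I=\mathcal R$, that is, if positivity never binds. For example, if marriage rates are at most 20%, a policy is moderate whenever its growth factors differ by a factor of less than four.

Part (ii) explains why TU and NTU estimates need not bracket an ETU estimate. The Choo-Siow model gives one point, while any finite $\kappa$, however large, gives all of $\mathcal I^\circ$. Among models that fit exactly, a point is selected only by restricting $\alpha$ and $\gamma$.

The constraints (3) are not convex. They become linear only after we decide, for every pair, which of $r_x$ and $r_y$ is larger. The rest of the paper studies when a search over these orderings can be avoided.

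## 3 One-Sided Policies

A policy is *one-sided* if there is $g_0>0$ with $g_x\ge g_0\ge g_y$ for all $x$ and $y$. The case with the sexes exchanged is symmetric. A change in the size of a single type is one-sided. So is any loss confined to one sex.

### 3.1 Sharp bounds

Let $\chi_z=1$ for men and $\chi_z=-1$ for women. Up to a constant, any linear function of the new numbers of singles has the form

$$S_c(r)=\sum_zc_z\,\chi_z s_z(r_z-g_0),\qquad c\in\mathbb R^{\mathcal Z}.$$

**Algorithm 1.** *Given $c$, compute $v\in\mathbb R^{\mathcal Z}$ as follows.*

*Step 0.* Set $A=\emptyset$.

*Step $t=1,\dots,|\mathcal Z|$.* For each $z\notin A$, form the index

$$\frac{s_zc_z+\sum_{z'\in A}\mu_{zz'}v_{z'}}{s_z+\sum_{z'\in A}\mu_{zz'}}.$$

Choose a type $z$ with the largest index, set $v_z$ equal to that index, and add $z$ to $A$.

With running sums, this takes $O(|\mathcal Z|^2)$ arithmetic operations. It does not use the policy.

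**Theorem 2.** *Let the policy be one-sided.*

*(i) The closure of $\mathcal I$ is the polytope defined by (2), $r\ge0$, and $r_y\le r_{xy}\le r_x$ for $xy\in\mathcal E$. Hence the infimum and supremum of any linear outcome over $\mathcal I$ are values of linear programs.*

*(ii) For the output $v$ of algorithm 1,*

$$\max_{r\in\mathcal R}S_c(r)=\sum_zv_z\,|n'_z-g_0n_z|.$$

*If the policy is moderate, this is the sharp upper bound over $\mathcal I$. The lower bound is obtained from $-c$.*

*Proof.* See Appendix A.3.

An additional man either stays single or marries. If he marries, either his wife would have been single or another man is displaced, and the chain continues. The table fixes the total intensity $\mu_{xy}$ of each link, but not its division between the two directions. The number $v_z$ is the largest expected value of $c$ at the end of a chain that starts at $z$.

In the logit model the expected utility of type $z$ is $-\log(s'_z/n'_z)$. Theorem 2 therefore also gives sharp bounds on the welfare of each type.

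### 3.2 Equivalence with heteroskedastic transferable utility

An ETU model that fits the table has one free parameter per pair. The heteroskedastic TU model has only one per type. Under a one-sided policy, the smaller family can match the larger one on all marriage rates.

**Theorem 3.** *Let the policy be one-sided and let $r\in\mathcal I^\circ$. There is a heteroskedastic TU model that fits the table and predicts $s_zr_z$ singles of every type $z$.*

*Proof.* See Appendix A.4.

Thus one table, together with the marriage rates observed after one sex-ratio shock of this kind, cannot reject heteroskedastic TU in favor of ETU.

## 4 General Policies

Moving people between education groups is not one-sided. For general policies we study the total number of marriages,

$$T(r)=\sum_e\mu_er_e.$$

### 4.1 Marriage rates up to one half

Let $r^-$ be the solution of (2) with $r_{xy}=\min\{r_x,r_y\}$ for all pairs. Let $r^+$ be the solution with $r_{xy}=\max\{r_x,r_y\}$. Both exist and are unique, by lemma 2 in the Appendix.

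**Theorem 4.** *Suppose that $\rho_x+\rho_y\le1$ for all $xy\in\mathcal E$, as holds when $\bar\rho\le1/2$. For every policy and every $r\in\mathcal I$,*

$$T(r^-)\le T(r)\le T(r^+).$$

*The bounds are the values of two linear programs over real vectors $r$:*

$$T(r^-)=\max\{T(r):\ (2),\ r_{xy}\le r_x,\ r_{xy}\le r_y\ \text{ for all }xy\in\mathcal E\},$$

$$T(r^+)=\min\{T(r):\ (2),\ r_{xy}\ge r_x,\ r_{xy}\ge r_y\ \text{ for all }xy\in\mathcal E\}.$$

*The lower bound is always attained in $\mathcal I$. The upper bound is attained if $r^+>0$. If the policy is moderate, then $T(\mathcal I)=[T(r^-),T(r^+)]$.*

*Proof.* See Appendix A.5.

Note that the lower bound is a maximum and the upper bound is a minimum. Each program approaches the nonconvex set from outside.

The constant one half arises as follows. At the observed table, an additional person of type $z$ creates $w_z$ marriages, and constant returns force $0\le w_z\le\rho_z$ in every model. An additional $xy$ marriage withdraws two people from the rest of the market, so its net effect is $1-w_x-w_y$. Below the threshold this is nonnegative whatever the model.

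The same argument applies to $F_c(r)=\sum_ec_e\mu_er_e$ when

$$\min_e|c_e|\ \ge\ \frac{2\bar\rho}{1-\bar\rho}\,\max_e|c_e|>0. \tag{5}$$

Theorem 4 then holds for $F_c$ after we exchange the two rules, and reverse the inequality constraints, on the pairs with $c_e<0$. If $\bar\rho\le1/3$, this covers the number of homogamous marriages minus the number of other marriages.

### 4.2 Marriage rates above one half

**Theorem 5.** *Fix $\varepsilon>0$. Consider rational tables in which every cell is positive and $\bar\rho\le1/2+\varepsilon$, and rational moderate policies.*

*(i) Given a rational $K$, it is NP-hard to decide whether some $r\in\mathcal I$ has $T(r)\ge K$. This holds even if the policy only adds men of one type and women of one type.*

*(ii) Without the restriction to two types, it is coNP-hard to decide whether every model that fits the table predicts a fall in total marriages.*

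*Proof.* See Appendix A.6.

Unless P = NP, neither restriction in part (i) can be tightened. Theorem 4 solves the case $\varepsilon=0$, and theorem 2 solves the case of a single type.

### 4.3 Several observed markets

Suppose that we observe finitely many tables $(s^j,\mu^j)$ with the same set $\mathcal E$. In the manner of McShane (1934), define the envelopes

$$\underline M_{xy}(a,b)=\max_j\mu^j_{xy}\min\Big\{\frac a{s^j_x},\frac b{s^j_y}\Big\},\qquad\overline M_{xy}(a,b)=\min_j\mu^j_{xy}\max\Big\{\frac a{s^j_x},\frac b{s^j_y}\Big\}.$$

**Theorem 6.** *Suppose that some model fits all the tables. Suppose also that (1) with $\underline M$ (resp. $\overline M$) has a positive solution whose own marriage rates satisfy $\rho_x+\rho_y\le1$ on $\mathcal E$. Then its number of marriages is the minimum (resp. maximum) at $n'$ over all models that fit all the tables.*

*Proof.* See Appendix A.7.

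## 5 Empirical Application: The Student Benefit Program

CCGW study the 1987/88 marriage market of 22 U.S. states. They ask what would have happened had the Social Security Student Benefit Program continued after 1982. They use 173 types of each sex, while we use their published tables by education alone. Our numbers therefore describe a coarser market and do not bound their estimates.

### 5.1 The data

Table 1 combines their tables 1 and 2. The groups are high school or less (HS), college (Col) and graduate school (GS).

**Table 1. Marriages and populations, in thousands**

| Men \ Women | HS | Col | GS | Population |
|---|---|---|---|---|
| HS | 573.96 | 167.71 | 11.35 | 8,790 |
| Col | 153.47 | 303.81 | 34.10 | 4,240 |
| GS | 14.40 | 53.21 | 40.39 | 860 |
| Population | 10,410 | 4,720 | 800 | |

The policy moves 154,000 men and 121,000 women from HS to Col. These figures are implied by the percentage changes in their table 4. Since $\bar\rho<0.13$ and $\max g/\min g<1.06$, the policy is moderate and theorem 4 applies.

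### 5.2 The bounds

**Table 2. The extreme counterfactuals: percentage changes in singles**

| | Men HS | Men Col | Men GS | Women HS | Women Col | Women GS | Change in marriages |
|---|---|---|---|---|---|---|---|
| $r^-$ | −1.752 | 3.931 | 0.019 | −1.128 | 2.755 | 0.026 | −6,691 |
| $r^+$ | −1.880 | 3.632 | −0.164 | −1.236 | 2.490 | −0.162 | +16,149 |

Each row can be checked, up to rounding, by substitution in (2). Every change between the two totals is predicted by a model that fits table 1 exactly. The sign of the effect is not identified.

The male-dominant projection $r_{xy}=g_x$ gives +4,654 marriages, and the female-dominant projection $r_{xy}=g_y$ gives +4,829. The sharp interval is about 130 times as wide as the gap between them.

Some conclusions hold in every model. By inequality (10) in the Appendix, HS-HS marriages fall by at least 0.6% and Col-Col marriages rise by at least 1.7%. The effects on mixed marriages are not signed. Listing the husband first, the male-dominant projection raises Col-HS marriages by 3.6% and lowers HS-Col marriages by 1.8%. These are the directions found by CCGW. The female-dominant projection, which also lies in $\mathcal I$, reverses both.

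## 6 Conclusion

A marriage table restricts the counterfactuals of monotone, constant-returns, own-type matching functions through one pair of inequalities per cell. These inequalities give computable sharp bounds for all linear outcomes under one-sided policies. Under general moderate policies, they do so for total marriages when marriage rates are at most one half, and the problem becomes NP-hard immediately above that level.

We have treated the table as known without sampling error. We have not addressed matching functions with spillovers from other types, or the computation of sharp bounds on a single cell under general policies.

## A Proofs

### A.1 Three lemmas

A real vector $u=((u_z),(u_e))$ is *balanced at* $d\in\mathbb R^{\mathcal Z}$ if $s_zu_z+\sum_{e\ni z}\mu_eu_e=d_z$ for all $z$. A system of *weights* $\lambda$ assigns to each $xy\in\mathcal E$ two numbers $\lambda_{xy},\lambda_{yx}\ge0$ with sum one. Put

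$$\ell^\lambda_{xy}(u)=\lambda_{xy}u_x+\lambda_{yx}u_y.$$

A vector $u$ satisfies (3) if and only if $u_e=\ell_e^\lambda(u)$ for all $e$, for some $\lambda$. Below, sums over $z'$ run over the types paired with $z$ in $\mathcal E$.

**Lemma 1.** *For all $\lambda$ and $d$, exactly one vector $u=u(\lambda,d)$ is balanced at $d$ and has $u_e=\ell^\lambda_e(u)$ for all $e$. It is linear in $d$ and continuous in $\lambda$, and $u(\lambda,n)=\mathbf 1$. Moreover,*

$$\sum_zs_z|u_z|\le\|d\|_1. \tag{6}$$

*If $\chi_zd_z\ge0$ for all $z$, then $\chi_zu_z\ge0$ for all $z$.*

*Proof.* With $p_z=\chi_zu_z$, the equations read

$$(Lp)_z:=s_zp_z+\sum_{z'}\mu_{zz'}(\lambda_{zz'}p_z-\lambda_{z'z}p_{z'})=\chi_zd_z. \tag{7}$$

Write $L=D-B$, where $D$ is the diagonal part and $B\ge0$. Column $z$ of $L$ sums to $s_z>0$, so the columns of $BD^{-1}$ sum to less than one. Hence $L^{-1}=D^{-1}\sum_{k\ge0}(BD^{-1})^k$ exists and is nonnegative. Also $s^\top L^{-1}=\mathbf 1^\top$, which gives (6). The other claims follow at once. ∎

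In particular, $\mathcal R$ is the set of all $u(\lambda,n')$. It is compact and connected.

**Lemma 2.** *Assign to each pair a rule $m_e$, which is the maximum, the minimum or a fixed weighted average. For every $d$, exactly one vector $u$ is balanced at $d$ and has $u_{xy}=m_{xy}(u_x,u_y)$ for all pairs.*

*Proof.* Given $\lambda$, let $u=u(\lambda,d)$. Let $\Gamma(\lambda)$ be the set of weights $\lambda'$ with $\ell^{\lambda'}_{xy}(u)=m_{xy}(u_x,u_y)$ for all pairs. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which gives a solution.

Each rule is weakly increasing and satisfies $m(a+t,b+t)=m(a,b)+t$. The difference of two solutions therefore satisfies (3). It is balanced at $0$, so it vanishes by lemma 1. ∎

**Lemma 3.** *Fix $c\in\mathbb R^{\mathcal E}$ and weights $\lambda$. There is $w\in\mathbb R^{\mathcal Z}$ such that, for every $d$ and every $u$ balanced at $d$,*

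$$F_c(u)-F_c(u(\lambda,d))=\sum_{xy\in\mathcal E}\mu_{xy}\,(c_{xy}-w_x-w_y)\,\big(u_{xy}-\ell^\lambda_{xy}(u)\big). \tag{8}$$

*It satisfies $\|w\|_\infty\le\bar\rho\|c\|_\infty/(1-\bar\rho)$. If $c\equiv1$, then $0\le w_z\le\rho_z$ for all $z$.*

*Proof.* Write $c_{yx}=c_{xy}$, and let

$$P_{zz'}=\frac{\mu_{zz'}\lambda_{zz'}}{s_z+\sum_{z''}\mu_{zz''}\lambda_{zz''}}.$$

Row $z$ of $P$ sums to at most $\rho_z<1$. Hence the map $w\mapsto\big(\sum_{z'}P_{zz'}(c_{zz'}-w_{z'})\big)_z$ is a contraction. Its fixed point $w$ satisfies $\|w\|_\infty\le\bar\rho(\|c\|_\infty+\|w\|_\infty)$. If $c\equiv1$, the map sends $[0,1]^{\mathcal Z}$ into $\prod_z[0,\rho_z]$, so $w$ lies in that set.

Put $h_{xy}=h_{yx}=c_{xy}-w_x-w_y$. The fixed point equation says that $s_zw_z=\sum_{z'}\mu_{zz'}\lambda_{zz'}h_{zz'}$. For $u$ balanced at $d$, it follows that

$$w\cdot d=\sum_zs_zw_zu_z+\sum_{xy}\mu_{xy}(w_x+w_y)u_{xy}=\sum_e\mu_eh_e\ell^\lambda_e(u)+\sum_e\mu_e(c_e-h_e)u_e.$$

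Thus $F_c(u)=w\cdot d+\sum_e\mu_eh_e(u_e-\ell_e^\lambda(u))$. At $u(\lambda,d)$ the last sum is zero, which proves (8). ∎

### A.2 Proof of theorem 1

*Part (i).* If $M$ fits the table, monotonicity and homogeneity give

$$\mu_{xy}\min\{r_x,r_y\}\le M_{xy}(s_xr_x,s_yr_y)\le\mu_{xy}\max\{r_x,r_y\} \tag{9}$$

for all $r_x,r_y>0$. So every point of $\mathcal I$ is a positive point of $\mathcal R$.

Conversely, let $r\in\mathcal R$ be positive. Take the NTU model with

$$\exp\alpha_{xy}=\frac{\mu_{xy}}{s_x}\max\Big\{1,\frac{r_{xy}}{r_x}\Big\},\qquad\exp\gamma_{xy}=\frac{\mu_{xy}}{s_y}\max\Big\{1,\frac{r_{xy}}{r_y}\Big\}.$$

It fits the table because $r_{xy}\le\max\{r_x,r_y\}$. Its value at $(s_xr_x,s_yr_y)$ is $\mu_{xy}r_{xy}$ because $r_{xy}\ge\min\{r_x,r_y\}$. By (2), $r$ is its equilibrium.

Finally, consider $r^-$ and a type $z$ at which $r_z^-$ is smallest. Every pair containing $z$ has $r_e^-=r_z^-$, so (2) gives $r^-_z=g_z>0$. Hence $r^-\in\mathcal I$.

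*Part (ii).* An ETU function fits the cell $xy$ if and only if the two numbers

$$\omega=\tfrac12\big(s_x\exp(\alpha_{xy})/\mu_{xy}\big)^{-1/\kappa},\qquad\omega'=\tfrac12\big(s_y\exp(\gamma_{xy})/\mu_{xy}\big)^{-1/\kappa}$$

sum to one. Every $\omega\in(0,1)$ is possible, and then

$$r_{xy}=\big(\omega r_x^{-1/\kappa}+(1-\omega)r_y^{-1/\kappa}\big)^{-\kappa}.$$

If $r_x\neq r_y$, this expression ranges over the open interval between them as $\omega$ varies. Otherwise it equals their common value. The same is true of $r_x^kr_y^{1-k}$ for $k\in(0,1)$. Both families therefore generate $\mathcal I^\circ$.

For density, write $r\in\mathcal I$ as $u(\lambda,n')$ and approximate $\lambda$ by strictly positive weights. The corresponding solutions converge to $r$ and are eventually positive.

*Part (iii).* If $g_x=g_y$ on $\mathcal E$, then $r_z=g_z$ and $r_{xy}=g_x$ give the solution for every $\lambda$.

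Otherwise, take $r=u(\lambda,n')\in\mathcal I$. Some pair has $r_x\ne r_y$, since equality on all pairs would give $r_z=g_z$ for all $z$. A small change in the weights of that pair gives a different positive solution.

*Part (iv).* Let $r\in\mathcal R$, and let $\overline r$ and $\underline r$ be the largest and smallest $r_z$. Equation (2) at the types that attain them gives

$$\max g\ge(1-\bar\rho)\overline r+\bar\rho\,\underline r,\qquad\min g\le(1-\bar\rho)\underline r+\bar\rho\,\overline r.$$

Hence $(1-2\bar\rho)\underline r\ge(1-\bar\rho)\min g-\bar\rho\max g$. The first condition in (4) implies that $\bar\rho<1/2$ and that the right side is positive. So $r>0$.

For the second condition, note that $r-g_0\mathbf 1=u(\lambda,n'-g_0n)$ for some $\lambda$. Then (6) gives $|r_z-g_0|<g_0$ for all $z$. ∎

Subtracting the two displayed inequalities gives $(1-2\bar\rho)(\overline r-\underline r)\le\max g-\min g$. Also $g_z-r_z=\sum_{e\ni z}\mu_e(r_e-r_z)/n_z$. When $\bar\rho<1/2$, we obtain the bound used in section 5:

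$$|r_z-g_z|\le\rho_z\,\frac{\max g-\min g}{1-2\bar\rho}. \tag{10}$$

### A.3 Proof of theorem 2

*Part (i).* Let $d=n'-g_0n$, so that $\chi_zd_z=|d_z|$. Every $r\in\mathcal R$ equals $g_0\mathbf 1+u(\lambda,d)$ for some $\lambda$. By lemma 1, $r_x\ge g_0\ge r_y$. Hence $\mathcal R$ is the polytope defined by (2) and $r_y\le r_{xy}\le r_x$.

This polytope contains the positive point $r^-$. Each of its nonnegative points is a limit of positive points along the segment to $r^-$.

*Part (ii).* When a type $z$ joins $A$, each remaining index becomes a weighted average of its previous value and $v_z$. Both are at most $v_z$. The values $v_z$ are therefore assigned in weakly decreasing order. The definition of $v_z$ can then be written as

$$s_z(v_z-c_z)=\sum_{z'}\mu_{zz'}(v_{z'}-v_z)^+. \tag{11}$$

Take $r\in\mathcal R$ with weights $\lambda$, and put $p_z=\chi_z(r_z-g_0)\ge0$. Multiplying (7) by $v_z$, summing, and using (11), we obtain

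$$\sum_zv_z|d_z|=\sum_zp_z\Big[s_zv_z-\sum_{z'}\mu_{zz'}\lambda_{zz'}(v_{z'}-v_z)\Big]\ge\sum_zp_zs_zc_z=S_c(r).$$

Equality holds for any weights with $\lambda_{zz'}=1$ and $\lambda_{z'z}=0$ whenever $v_{z'}>v_z$. ∎

### A.4 Proof of theorem 3

Let $k(t)=1/(1+\exp(-t))$, and define

$$\phi_{xy}(t)=\mu_{xy}\big(r_x^{k(t)}r_y^{1-k(t)}-r_{xy}\big).$$

By theorem 2, $r_x\ge r_y$. If $r_x=r_y$, then $\phi_{xy}\equiv0$. Let $\mathcal E_1$ be the set of the other pairs. On $\mathcal E_1$ we have $r_y<r_{xy}<r_x$. So $\phi_{xy}$ is increasing, with a negative limit at $-\infty$ and a positive limit at $+\infty$. Its primitive tends to $+\infty$ in both directions.

Consider

$$\Psi(\theta)=\sum_{xy\in\mathcal E_1}\int_0^{\theta_x-\theta_y}\phi_{xy}(t)\,dt,\qquad\theta\in\mathbb R^{\mathcal Z}.$$

This is a continuous, coercive function of the vector $(\theta_x-\theta_y)_{xy\in\mathcal E_1}$, which ranges over a linear subspace. It therefore attains a minimum. The first order conditions say that $\sum_{xy\ni z}\phi_{xy}(\theta_x-\theta_y)=0$ for every $z$.

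Set $\sigma_z=\exp\theta_z$, so that $k_{xy}=\sigma_x/(\sigma_x+\sigma_y)=k(\theta_x-\theta_y)$. By the first order conditions, (2) still holds after each $r_{xy}$ is replaced with $r_x^{k_{xy}}r_y^{1-k_{xy}}$. The resulting vector is the equilibrium of the heteroskedastic TU model with these scales that fits the table. ∎

### A.5 Proof of theorem 4

Take $\tilde r=u(\lambda,n')\in\mathcal R$, and apply lemma 3 with these weights and $c\equiv1$. On every pair,

$$1-w_x-w_y\ge1-\rho_x-\rho_y\ge0.$$

If $r$ is feasible in the second linear program, then $r_e\ge\ell_e^\lambda(r)$ for all $e$. By (8), $T(r)\ge T(\tilde r)$.

So every feasible value of that program is at least every value of $T$ on $\mathcal R$. The vector $r^+$ is feasible and belongs to $\mathcal R$. Hence $T(r^+)$ is both the minimum of the program and the maximum of $T$ on $\mathcal R$. Reversing the inequalities gives the claims for $r^-$.

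We showed in Appendix A.2 that $r^-\in\mathcal I$. By theorem 1, $r^+\in\mathcal I$ if it is positive. For a moderate policy, $\mathcal I=\mathcal R$ is connected, so $T(\mathcal I)$ is the whole interval.

Under (5), lemma 3 gives $|w_x+w_y|\le|c_{xy}|$. Hence $c_{xy}-w_x-w_y$ is zero or has the sign of $c_{xy}$, for all weights. The same argument then proves the stated extension to $F_c$. ∎

### A.6 Proof of theorem 5

We reduce from the following NP-complete problem (Yannakakis 1978). Given a cubic graph $G$ and an integer $k$, decide whether $G$ has a cut with at least $k$ edges. Let $G$ have $N$ vertices and maximum cut size $\operatorname{mc}(G)$. Write $i\sim j$ for adjacency.

*Step 1. The table.* Let $\beta\in(0,1/2]$ be a rational constant, chosen below. Put

$$\eta=\min\Big\{\beta,\frac1{36N}\Big\},\qquad\nu=1-\frac{3\eta}2,\qquad\tau=\frac{\beta}{2(1+\nu+\beta)}\le\frac14.$$

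Each vertex $i$ has two *inner* types $x_i,y_i$, with $\nu$ singles each. It also has two *outer* types $x'_i,y'_i$, with $2\nu$ singles each. There are two further types, the *hubs* $x_*$ and $y_*$. The marriages are as follows.

| Pair | Mass |
|---|---|
| $x_iy_i$ (the *middle* pairs) | $\beta$ |
| $x_iy'_i$ and $x'_iy_i$ | $1$ |
| $x'_iy'_j$, for each ordered pair $(i,j)$ with $i\sim j$ | $\eta$ |
| $x_iy_*$ | $\beta^2/2$ |
| $x_*y_i$ | $\beta(1+\nu+\beta/2)$ |
| $x'_iy_*$ | $5\beta$ |
| $x_*y'_i$ | $4\beta$ |

Each hub has twice as many singles as married members, so its marriage rate is $1/3$. As $\beta\to0$, inner rates tend to $1/2$ and outer rates tend to $1/3$, uniformly in $G$. Fix $\beta$, depending only on $\varepsilon$, so that inner rates are below $1/2+\min\{\varepsilon,1/20\}$ and outer rates are below $2/5$. Then $\rho_x+\rho_y<1$ on all pairs except the middle ones.

Let $\delta_z=n_z/\beta$ at the two hubs and $\delta_z=0$ elsewhere. We compute $\max_\lambda T(u(\lambda,\delta))$ up to a small error. Summing the balance equations shows that every $u$ balanced at $\delta$ satisfies

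$$T(u)=\tfrac12\Big(\sum_z\delta_z-\sum_zs_zu_z\Big). \tag{12}$$

*Step 2. A family of solutions.* For $\xi\in[-1,1]^N$, let $u^\xi$ be the vector balanced at $\delta$ that obeys the following rules:

- each pair containing a hub takes the value of that hub;
- $u_{x_iy'_i}=u_{x_i}$ and $u_{x'_iy_i}=u_{y_i}$;
- $u_{x_iy_i}=\frac{1+\xi_i}2u_{x_i}+\frac{1-\xi_i}2u_{y_i}$;
- $u_{x'_iy'_j}=\max\{u_{x'_i},u_{y'_j}\}$.

It exists by lemma 2, and it satisfies (3). The hub equations give $u_{x_*}=u_{y_*}=1/\beta$. The inner equations are then

$$(1+\nu)u_{x_i}+\beta u_{x_iy_i}+\tfrac\beta2=0,\qquad(1+\nu)u_{y_i}+\beta u_{x_iy_i}+1+\nu+\tfrac\beta2=0.$$

Their solution is $u_{x_i}=-\tau\xi_i$ and $u_{y_i}=-1-\tau\xi_i$.

Write $u_{x'_i}=-2+p_i$ and $u_{y'_i}=-2+q_i$. Since $2\nu+3\eta=2$, the outer equations become

$$2p_i+\eta\sum_{j\sim i}(q_j-p_i)^+=\tau\xi_i,\qquad2q_i+\eta\sum_{j\sim i}(p_j-q_i)^+=\tau\xi_i. \tag{13}$$

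Let $V=\max_i\max\{|p_i|,|q_i|\}$. Then $2V\le\tau+6\eta V$, so $V\le\tau$. Using (13) again,

$$|p_i-\tau\xi_i/2|\le3\eta\tau,\qquad|q_i-\tau\xi_i/2|\le3\eta\tau. \tag{14}$$

Since $\tau\le1/4$, the hubs have larger values than the inner types, and the inner types have larger values than the outer types. Hence $u^\xi$ obeys the maximum rule on every pair except the middle ones.

*Step 3. The family contains a maximizer.* Given any weights $\lambda$, put $\xi_i=2\lambda_{x_iy_i}-1$. Apply (8) with $c\equiv1$ and $u=u^\xi$. The terms of the middle pairs vanish. On every other pair, $1-w_x-w_y\ge0$ by step 1, and $u^\xi_e\ge\ell^\lambda_e(u^\xi)$ by step 2. So $T(u^\xi)\ge T(u(\lambda,\delta))$. Each $u^\xi$ is itself of the form $u(\lambda',\delta)$, and therefore

$$\max_\lambda T(u(\lambda,\delta))=\max_\xi T(u^\xi).$$

*Step 4. The value.* Let $\sum_{(i,j)}$ run over the $3N$ ordered adjacent pairs. Summing all the equations (13) gives

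$$2\sum_i(p_i+q_i)+\eta\sum_{(i,j)}|p_i-q_j|=2\tau\sum_i\xi_i.$$

Put $C=\frac12\big(\sum_z\delta_z-(s_{x_*}+s_{y_*})/\beta+9N\nu\big)$. By (12),

$$T(u^\xi)=C+\nu\sum_i(\tau\xi_i-p_i-q_i)=C+\frac{\nu\eta}2\sum_{(i,j)}|p_i-q_j|.$$

By (14), each $|p_i-q_j|$ is within $6\eta\tau$ of $\frac\tau2|\xi_i-\xi_j|$. Hence

$$\Big|\frac{T(u^\xi)-C}{\nu\eta\tau}-\frac12\sum_{\{i,j\}:\,i\sim j}|\xi_i-\xi_j|\Big|\le9N\eta\le\frac14.$$

The function $\frac12\sum_{\{i,j\}}|\xi_i-\xi_j|$ is convex, and at each vertex of the cube it is the size of a cut. Its maximum is therefore $\operatorname{mc}(G)$. We conclude that

$$\Big|\max_\lambda T(u(\lambda,\delta))-C-\nu\eta\tau\operatorname{mc}(G)\Big|\le\frac{\nu\eta\tau}4. \tag{15}$$

*Step 5. Filling the empty cells.* Put mass $\zeta>0$ in every empty cell, keeping $s$ and $\delta$ fixed. For given weights, let $u^\zeta$ be the solution at $\delta$ in the filled table. By (6), $|u^\zeta_z|\le\|\delta\|_1/\min s$.

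The restriction of $u^\zeta$ to the original table solves the original system at a different right side. That right side is within $2\zeta|\mathcal X||\mathcal Y|\|\delta\|_1/\min s$ of $\delta$ in the $\ell^1$ norm. By (6) and (12), the totals in the two tables differ by at most $\zeta|\mathcal X||\mathcal Y|\|\delta\|_1/\min s$.

Choose $\zeta$ so that this is at most $\nu\eta\tau/8$ and all marriage rates stay below $1/2+\varepsilon$. Put $K_0=C+\nu\eta\tau(k-\frac12)$. By (15), in the filled table,

$$\max_\lambda T(u(\lambda,\delta))\ge K_0\iff\operatorname{mc}(G)\ge k.$$

*Step 6. The policy.* Let $n$ and $T_0$ be the population and the number of marriages in the filled table. Choose a rational $\theta>0$ with $\theta\|\delta\|_1<\min s$ and $\theta|K_0|<T_0$. Set

$$n'=n+\theta\delta,\qquad K=T_0+\theta K_0>0.$$

This policy adds people only to the hubs, and it is moderate by (4). Its identified set consists of the vectors $\mathbf 1+\theta u(\lambda,\delta)$. So some $r\in\mathcal I$ has $T(r)\ge K$ if and only if $\operatorname{mc}(G)\ge k$. All the numbers can be computed in polynomial time, which proves part (i).

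For part (ii), use the policy $(T_0/K)n'$. This multiplies $\mathcal R$ by $T_0/K$, so the policy is still moderate. Every model that fits the table predicts fewer than $T_0$ marriages if and only if $\operatorname{mc}(G)<k$. ∎

### A.7 Proof of theorem 6

*Part (i). The values are attained.* By (9), every model $M$ that fits all the tables satisfies $\underline M\le M\le\overline M$. At the singles of table $j$, the $j$th terms of the envelopes give $\underline M_e\ge\mu^j_e\ge\overline M_e$. Since such a model exists, both envelopes reproduce every table.

The family $\underline M$ satisfies assumption 1. So does $\min\{\overline M_e(a,b),\,Ha,\,Hb\}$ for any $H>0$. For large $H$, this function agrees with $\overline M_e$ at the observed tables and at the given solution. The stated totals are therefore predicted by models that fit all the tables.

*Part (ii). The values are extreme.* Treat the given solution for $\underline M$ as the observed table $(s,\mu)$. Its population is $n'$, so $u(\lambda,n')=\mathbf 1$ for all $\lambda$.

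Let $M$ be a model that fits all the original tables, and let $r$ be its equilibrium at $n'$, in ratios to $(s,\mu)$. Inequality (9) uses only monotonicity and homogeneity, so it applies to both envelopes. Hence

$$r_{xy}\ge\underline M_{xy}(s_xr_x,s_yr_y)/\mu_{xy}\ge\min\{r_x,r_y\}.$$

Choose $\lambda$ with $\ell^\lambda_{xy}(r)=\min\{r_x,r_y\}$ for all pairs. By the condition on marriage rates, every term of (8) with $c\equiv1$ is nonnegative. So $T(r)\ge T(\mathbf 1)$. For $\overline M$, reverse the inequalities and use the maximum. ∎
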